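# Characterizing Truncated CDP via Composition and Subsampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Truncated concentrated differential privacy (tCDP) was designed to support both composition and amplification by subsampling. We show that these properties characterize it.

Consider a nondegenerate privacy measure on pairs of output distributions that is symmetric, respects postprocessing, and is subadditive under composition. It agrees up to constant factors with the tCDP parameter at some finite truncation point if and only if two conditions hold: the cost of repeated runs grows linearly, and subsampling at rate $s$ reduces a fixed budget to $O(s^\gamma)$ for some $\gamma>1$.

We also classify definitions that have no numerical parameter. Take any nontrivial class of algorithms closed under preprocessing, postprocessing, and running two members on subsamples of one fixed rate. Its guarantee for neighboring datasets lies between two pure DP guarantees, or lies between tCDP guarantees with arbitrarily close truncation points, or is implied by sufficiently strong tCDP at every truncation point. Throughout, data domains and output spaces are finite.

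**KEYWORDS:** differential privacy, subsampling, composition, Rényi divergence, axiomatic characterization

## 1 INTRODUCTION

Differential privacy (DP) asks that an algorithm have similar output distributions on *neighboring* datasets, which differ in the value of at most one record [11]. Its variants disagree about the meaning of "similar." Pure DP bounds the log-likelihood ratio, or privacy loss, of every outcome. Approximate DP [10] allows an additive error $\delta$. Concentrated DP (CDP) [7, 12] and Gaussian DP [9] give the privacy loss subgaussian tails.

Many private algorithms are built from two operations. Composition runs several analyses on the same data, and subsampling [15] improves the privacy of an analysis by showing it only a random part of the data. Private stochastic gradient descent combines them: about $T^2$ steps, each on a $1/T$ fraction of the data, cost as much as one step on all of it [1]. Pure DP can certify only about $T$ such steps. CDP composes well, but its parameter need not improve at all under subsampling.

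Bun, Dwork, Rothblum, and Steinke [6] overcame this obstacle by truncating CDP. Let $\mathrm D_\alpha$ be the Rényi divergence of order $\alpha$, and put

$$\Delta_\alpha(P,Q)=\max\{\mathrm D_\alpha(P\|Q),\mathrm D_\alpha(Q\|P)\},\qquad \rho_\omega(P,Q)=\sup_{1<\alpha<\omega}\frac{\Delta_\alpha(P,Q)}{\alpha}.$$

A pair of distributions is $(\rho,\omega)$-tCDP if $\rho_\omega\le\rho$, and it is $\varepsilon$-DP if $\Delta_\infty\le\varepsilon$. An algorithm has either property if all its pairs of outputs on neighboring datasets do. Bounding $\Delta_\omega$ gives Rényi DP [17]. For $1<\omega<\infty$ we have

$$\rho_\omega\le\Delta_\omega\le\omega\rho_\omega. \tag{1}$$

Truncation has a considerable price. The privacy loss is now only subexponential, and the bound on a group's privacy loss grows exponentially with the size of the group. This raises two questions.

(1) Was that price necessary? There are many rates of tail decay between subgaussian and subexponential, and one of them might support subsampling too.

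(2) Is tCDP one solution among many? An unrelated definition, perhaps involving no moments at all, might support both operations equally well.

**A general framework.** To answer these questions we must say what a privacy definition is. We consider randomized algorithms $M:\mathcal X^n\to\mathcal Y$, for all $n\geq1$ and all finite $\mathcal X$ and $\mathcal Y$. For an integer $t\ge2$, the algorithm $M_{1/t}:\mathcal X^{tn}\to\mathcal Y$ runs $M$ on $n$ records sampled without replacement, in uniformly random order.

**Definition 1.** *A* privacy definition *is a class $\mathcal A$ of algorithms with the following properties.*

- *(Nontriviality) The output distribution of some member depends on its input.*
- *(Postprocessing) Applying a randomized map to the output of a member gives a member.*
- *(Preprocessing) If $M:\mathcal X^n\to\mathcal Y$ is a member, so is the one-record algorithm $z\mapsto M(x_1,\dots,x_{i-1},f(z),x_{i+1},\dots,x_n)$, for every $x$, every $i$, and every function $f$ from a finite set to $\mathcal X$.*

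*It* supports $k$ runs at rate $1/t$ *if, for any members $M^1,\dots,M^k$ with the same input space, the algorithm that independently runs $M^1_{1/t},\dots,M^k_{1/t}$ and reports all the results is a member.*

We say that $\mathcal A$ *tolerates* a pair $(P,Q)$ if some member has these output distributions on two neighboring datasets. The set of tolerated pairs is the *guarantee* of $\mathcal A$. It describes exactly what membership promises about a change to one record.

We call $\mathcal A$ *pairwise* if it contains every algorithm whose neighboring output pairs are all tolerated. All the variants mentioned above, with their parameters fixed, are pairwise. The classification does not assume this property.

**Why subsampling forces truncation.** Our basic hypothesis is that $\mathcal A$ supports two runs at some rate $s=1/t$, however small. Suppose that an event has probabilities $p$ and $q$ on neighboring inputs. Subsample, run twice, and ask whether the event occurs both times. On suitable neighboring inputs the new probabilities satisfy

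$$s^2p'\ge(s^2p)^2,\qquad q'=q^2 .$$

The new algorithm is again a member, so we can repeat this step. If $s^2p>q$ at the start, then after $j$ steps we have a privacy loss of $\Omega(2^j)$ that occurs with probability $e^{-O(2^j)}$. Thus a definition that tolerates even one privacy loss above $2\log t$ must tolerate exponential tails. Our proofs go on to show that it tolerates *every* pair of sufficiently small Rényi divergence, at any order above a critical one.

**Summary of Results.** Our contributions are as follows.

- **A classification.** A privacy definition that supports two runs at some rate has a critical order $\omega\in[1,\infty]$. If $\omega=\infty$, its guarantee is that of pure DP up to the value of $\varepsilon$. If $1<\omega<\infty$, its guarantee lies between tCDP at $\omega$ and tCDP at any larger truncation point. Definitions such as approximate DP have $\omega=1$.
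- **Strong amplification implies tCDP.** If a definition supports polynomially more than $T$ runs at rate $1/T$, and rules out nearly perfect distinguishing of neighbors, then $1<\omega<\infty$.
- **A characterization.** For numerical privacy measures with tight composition, the gap between the truncation points disappears. Among such measures, tCDP is the only one, up to constant factors and the choice of $\omega$, with amplification $O(s^\gamma)$ for some $\gamma>1$. In the same sense, it is the only one amplified by shuffling randomizers with one-bit inputs.
- **A gap in the cost of selection.** For every pairwise definition covered by the classification, the Gap-Max problem with $k$ candidates needs a gap of either $\Theta(\log k)$ or $O(\log\log k)$. In the second case we determine the coefficient of $\log\log k$.

**Organization.** **Sections 1.1** and **1.2** state the results, and **Section 1.3** compares them with earlier work. **Section 2** collects tools and reduces our questions to questions about sets of pairs. **Section 3** proves the classification, and **Section 4** treats strong amplification. **Section 5** characterizes tCDP among privacy measures. **Section 6** gives the consequences for Gap-Max and group privacy.

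### 1.1 Classifying Privacy Definitions

**Theorem 2 (Classification).** *Let $\mathcal A$ be a privacy definition that supports two runs at rate $1/t$. Exactly one of the following holds.*

1. *($\omega=\infty$) Every member is $(2\log t)$-DP, and for some $\varepsilon>0$ every $\varepsilon$-DP pair is tolerated.*
2. *($1<\omega<\infty$) There is a unique $\omega\in(1,\infty)$ with the following two properties. Every member is $\left(\frac{2\omega}{\omega-1}\log t,\ \omega\right)$-tCDP. For every finite $\omega'>\omega$ there is a $\rho>0$ such that every $(\rho,\omega')$-tCDP pair is tolerated.*
3. *($\omega=1$) For every finite $\omega'>1$ there is a $\rho>0$ such that every $(\rho,\omega')$-tCDP pair is tolerated.*

For a pairwise definition, the second case is an inclusion of classes of algorithms:

$$(\rho,\omega')\text{-tCDP}\ \subseteq\ \mathcal A\ \subseteq\ \left(\tfrac{2\omega}{\omega-1}\log t,\ \omega\right)\text{-tCDP}.$$

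In general $\omega'$ cannot be replaced by $\omega$ (Section 3.1).

The first and third cases cannot support the accounting used for gradient descent. Call $\mathcal A$ *sound* if the total variation distances of its tolerated pairs are bounded away from $1$.

**Theorem 3 (Strong Amplification).** *Let $\gamma>1$. Let $\mathcal A$ be a sound privacy definition that supports $\Omega(T^\gamma)$ runs at rate $1/T$ as $T\to\infty$. Then the second case of Theorem 2 holds, with $\omega\ge\gamma$. Conversely, for $\rho>0$ and $1<\omega<\infty$, the class of $(\rho,\omega)$-tCDP algorithms is sound and supports $\Omega(T^{\min\{\omega,2\}})$ runs at rate $1/T$.*

In particular, every sound definition that supports $\Omega(T^2)$ runs at rate $1/T$ implies $(\rho,2)$-tCDP for a single finite $\rho$. This applies to each member as it stands, with no modification of the algorithm.

The critical order can be read off from the Gap-Max problem studied in [6]. Let $G(k)$ be the least positive integer with the following property. For any $k$ functions of sensitivity one on any $\mathcal X^n$, some member of $\mathcal A$ identifies the largest with probability at least $2/3$ whenever it exceeds all the others by at least $G(k)$. Write $\theta=\omega/(\omega-1)$, with $\theta=1$ when $\omega=\infty$ and $\theta=\infty$ when $\omega=1$.

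**Corollary 4 (Gap-Max and Group Privacy).** *Let $\mathcal A$ be a pairwise privacy definition that supports two runs at some rate. If $\omega=\infty$, then $G(k)=\Theta(\log k)$. If $\omega<\infty$, then*

$$\lim_{k\to\infty}\frac{G(k)}{\log\log k}=\frac{2}{\log\theta}.$$

*In the latter case, for every $\theta'\in(1,\theta)$ and all large $g$, some member has KL divergence $\Omega((\theta')^g)$ between its outputs on two datasets that differ in $g$ records.*

So no such definition has the $\sqrt{\log k}$ gap of CDP, and those with polynomial group privacy all fall in the pure case.

### 1.2 Characterizing tCDP

Most definitions come with a numerical parameter that adds up under composition. For these we can say more. Write $\pi=(P,Q)$ for a pair, $\pi^\dagger=(Q,P)$ for its reversal, and $\pi\otimes\sigma$ for the pair of product distributions. A pair is *regular* if its two distributions have the same support.

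**Definition 5.** *A* privacy measure *is a function $\mathcal L$ from pairs to $[0,\infty]$ that is finite on all regular pairs, is positive on some regular pair, does not increase under postprocessing, and satisfies*

$$\mathcal L(\pi^\dagger)=\mathcal L(\pi),\qquad \mathcal L(\pi\otimes\sigma)\le\mathcal L(\pi)+\mathcal L(\sigma).$$

*It has* tight composition *if there is a $\tau>0$ such that $\mathcal L(\pi^{\otimes k})\ge\tau k\,\mathcal L(\pi)$ for all $\pi$ and $k$.*

The parameters of pure DP, zCDP, tCDP, Rényi DP, and KL privacy are all examples, with $\tau=1$. The squared parameter of Gaussian DP is an example with $\tau=1/4$, by its equivalence with zCDP [8].

Let $\mathcal L(M)$ be the maximum of $\mathcal L$ over the neighboring output pairs of $M$. We consider two kinds of amplification of a budget $r>0$.

- $\mathrm{Sub}_r(t)$ is the supremum of $\mathcal L(M_{1/t})$ over all $M$ with $\mathcal L(M)\le r$.
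- $\mathrm{Shuf}_r(t)$ is the supremum of $\mathcal L(M')$ over all $M:\{0,1\}\to\mathcal Y$ with $\mathcal L(M)\le r$. Here $M'$ applies $M$ independently to each of $t$ bits and reports the results in uniformly random order [13].

**Theorem 6 (Characterization of tCDP).** *For a privacy measure $\mathcal L$, the following are equivalent.*

1. *$\mathcal L$ has tight composition, and $\mathrm{Sub}_r(t)=O(t^{-\gamma})$ for some $r>0$ and $\gamma>1$.*
2. *$\mathcal L$ has tight composition, and $\mathrm{Shuf}_r(t)\to0$ as $t\to\infty$ for some $r>0$.*
3. *There are $\omega\in(1,\infty)$ and $c,C>0$ such that $c\,\rho_\omega\le\mathcal L\le C\rho_\omega$ on all pairs.*

*When they hold and $1<\gamma\le2$, we have $\mathrm{Sub}_r(t)=O(t^{-\gamma})$ if and only if $\omega\ge\gamma$.*

By (1), a statement up to constants cannot distinguish tCDP from Rényi DP of order $\omega$. We can distinguish them by fixing the scale of the measure. Let $\mathrm{RR}_\varepsilon$ be the output pair of binary $\varepsilon$-DP randomized response, and define

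$$\hat\rho_\omega=\sup_{1/2\le\alpha\le\omega}\Delta_\alpha/\alpha .$$

This is the tCDP parameter with its range of orders extended down to $1/2$. For $\omega>1$, monotonicity in $\alpha$ gives $\rho_\omega\le\hat\rho_\omega\le2\rho_\omega$.

**Theorem 7 (Between Rényi DP and tCDP).** *Let $\mathcal L$ be a privacy measure that has tight composition with $\tau=1$ and satisfies $\mathcal L(\mathrm{RR}_\varepsilon)\le\varepsilon^2/2$ for all $\varepsilon>0$. Suppose that $\mathrm{Sub}_r(t)\le r/2$ for one $r>0$ and one $t\geq2$. Then there is an $\omega$ with $1\le\omega\le1+\frac{2\log t}{r}$ such that*

$$\frac{r(\omega-1)}{2\omega\log t}\,\Delta_\omega\ \le\ \mathcal L\ \le\ \hat\rho_\omega ,$$

*where the left side is read as $0$ if $\omega=1$. For every $\omega\in(1,\infty)$ and $r>0$, the measure $\hat\rho_\omega$ itself satisfies the hypotheses for large $t$.*

Thus $\hat\rho_\omega$ is exactly the most conservative measure of its order that meets these requirements.

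### 1.3 Relationship to Prior Work

Several lines of work ask what makes a privacy definition canonical.

- Bun et al. [6] show that the subsampled Gaussian mechanism limits the truncation point of tCDP to $O(\log(1/s)/\rho)$. Dong, Roth, and Su [9] observe that Gaussian DP is not closed under subsampling. These results concern particular definitions. Theorem 7 gives a limit of the same form for every measure satisfying its hypotheses.
- Mu, Pomatto, Strack, and Tamuz [18] prove that every exactly additive divergence that respects postprocessing and is finite on bounded pairs is a mixture of Rényi divergences. That family is infinite dimensional, and it omits the zCDP and tCDP parameters, which are not additive on products of different pairs. We allow subadditive measures and show that amplification selects a single order. Their theorem on comparing large samples is an essential tool in Section 5.
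- Blanc, Pires, and Pitassi [5] give axioms under which a private algorithm for a statistical task can be replaced by an approximate DP algorithm with polynomially more samples. They obtain a Rényi DP replacement with an additional dependence on $\log\log|\mathcal Y|$. Their axioms allow arbitrary amplification procedures. We require amplification by subsampling, and obtain a guarantee for the original algorithm together with a matching description of the tolerated pairs.
- Kifer and Lin [16] and Su [19] derive the general form of privacy definitions from axioms such as postprocessing. Those axioms leave the tail of the privacy loss unrestricted.

The squaring argument in Proposition 14 is an instance of the tensor power trick. It has close relatives in functional analysis, where behavior under tensor products characterizes $L_p$ norms [3] and yields embeddings into $L_p$ spaces [2]. Amplification bounds for Rényi divergence are well studied [6, 14, 21], and we include short proofs of the versions that we need.

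**Scope.** Our hypothesis is that one fixed class is closed under subsampling and composition. It does not cover every family in which a second parameter deteriorates with each use of subsampling, or in which the parameters depend on $n$. Section 6.1 proves a weaker conclusion that needs no such closure. We do not further classify the case $\omega=1$. Unspecified constants may depend on the definition or measure under study.

## 2 DEFINITIONS AND BASIC PROPERTIES

For $\pi=(P,Q)$, let $H_\alpha(\pi)=\sum_yP(y)^\alpha Q(y)^{1-\alpha}$ and $\mathrm D_\alpha(\pi)=\frac1{\alpha-1}\log H_\alpha(\pi)$. The orders $1$ and $\infty$ are defined by limits. Logarithms are natural.

We use the following standard facts [20]. The divergence $\mathrm D_\alpha$ is nondecreasing in $\alpha$, additive on products, and nonincreasing under postprocessing. On a regular pair it is finite and continuous for $\alpha\in[1/2,\infty]$. On any other pair, $\Delta_\alpha=\infty$ for $\alpha\ge1$. The divergence $\mathrm D_{1/2}$ is symmetric, and it is positive on *nontrivial* pairs, those with $P\ne Q$. For $\alpha>1$, $H_\alpha$ is jointly convex.

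We write $[p,q]$ for the pair of Bernoulli distributions with means $p$ and $q$.

### 2.1 Comparing Pairs

Write $\pi\preceq\sigma$ if $\pi$ is a postprocessing of $\sigma$, meaning that one randomized map takes the two distributions of $\sigma$ to those of $\pi$. The *testing region* of $\pi=(P,Q)$ is

$$\mathcal T(\pi)=\mathrm{conv}\{(Q(E),P(E)):E\text{ an event}\}.$$

It contains the diagonal of $[0,1]^2$ and is invariant under $(u,v)\mapsto(1-u,1-v)$. The *advantage*

$$g_\pi(u)=\max\{v-u:(u,v)\in\mathcal T(\pi)\}$$

is concave and nonnegative. The region contains $(u,v)$ whenever $0\le v-u\le g_\pi(u)$.

We use two published comparison theorems.

**Theorem 8 (Blackwell [4]; see also [9]).** *$\pi\preceq\sigma$ if and only if $\mathcal T(\pi)\subseteq\mathcal T(\sigma)$.*

**Theorem 9 (Mu et al. [18, Theorem 1]).** *Let $\pi$ and $\sigma$ be regular. Suppose that $\mathrm D_\alpha(\pi)<\mathrm D_\alpha(\sigma)$ and $\mathrm D_\alpha(\pi^\dagger)<\mathrm D_\alpha(\sigma^\dagger)$ for all $\alpha\in[1/2,\infty]$. Then $\pi^{\otimes k}\preceq\sigma^{\otimes k}$ for all large $k$.*

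The statement in [18] uses all positive orders. Orders below $1/2$ follow from the identity $\mathrm D_\alpha(\pi)=\frac{\alpha}{1-\alpha}\mathrm D_{1-\alpha}(\pi^\dagger)$, and strictness at $\alpha=\infty$ supplies the genericity condition required there.

The following pairs, which we call *spikes*, separate one order from the others.

**Lemma 10 (Spikes).** *Let $\omega\in(1,\infty]$ and $h>0$. Put $a=(e^{(\omega-1)h}-1)^{1/\omega}$, or $a=e^h$ if $\omega=\infty$. Let $\zeta_q=[aq^{1-1/\omega},q]$. As $q\to0$, we have $\mathrm D_\infty(\zeta_q^\dagger)\to0$ and*

$$\mathrm D_\alpha(\zeta_q)\to\begin{cases}0&\text{if }\alpha<\omega,\\ h&\text{if }\alpha=\omega,\\ \infty&\text{if }\alpha>\omega.\end{cases}$$

*Proof.* Let $p=aq^{1-1/\omega}$. Then $p\to0$ and eventually $p>q$, so $\mathrm D_\infty(\zeta_q^\dagger)=\log\frac{1-q}{1-p}\to0$. For finite $\alpha>1$,

$$H_\alpha(\zeta_q)=a^\alpha q^{1-\alpha/\omega}+1+o(1).$$

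If $\omega=\infty$, then $\mathrm D_\infty(\zeta_q)=h$. The remaining orders follow by monotonicity. □

**Lemma 11.** *If $\sigma$ is nontrivial, then for some $\varepsilon>0$ every $\varepsilon$-DP pair is a postprocessing of $\sigma$.*

*Proof.* The advantage $g_\sigma$ takes some value $d>0$. By concavity, $g_\sigma(u)\ge d\min\{u,1-u\}$. Let $e^\varepsilon=1+d$. For an $\varepsilon$-DP pair $(P,Q)$, the privacy bounds for an event $E$ and its complement give

$$P(E)-Q(E)\le d\min\{Q(E),1-Q(E)\}.$$

Hence $(Q(E),P(E))\in\mathcal T(\sigma)$ whenever $P(E)\ge Q(E)$. Taking complements covers the other events. Now apply Theorem 8. □

### 2.2 Stable Sets

For $\pi=(P,Q)$ and $0<s<1$, let $\pi_s=(sP+(1-s)Q,\ Q)$.

**Definition 12.** *Let $s=1/t$. A set $\mathcal B$ of pairs is* $t$-stable *if it is closed under reversal and postprocessing, and for all $\pi,\sigma\in\mathcal B$ it contains $\pi_s\otimes\sigma_s$ and $\pi_s\otimes(\sigma_s)^\dagger$. The* critical order *of any set $\mathcal B$ of pairs is*

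$$\omega=\sup\Big(\{1\}\cup\big\{\alpha\in(1,\infty):\ \mathrm D_\alpha\text{ is bounded on }\mathcal B\big\}\Big).$$

**Lemma 13.** *Suppose that a privacy definition supports $k\ge2$ runs at rate $1/t$. Then its guarantee $\mathcal B$ is $t$-stable, contains a nontrivial pair, and contains $(\pi_{1/t})^{\otimes k}$ for every $\pi\in\mathcal B$.*

*Proof.* Closure under reversal and postprocessing is immediate. Any two datasets are joined by a path of neighbors, so nontriviality gives a nontrivial pair.

Let $\pi=(P,Q)\in\mathcal B$. By preprocessing, there is a one-record member on the domain $\{1,2,3\}$ with output distributions $P,Q,Q$, and another with output distributions $Q,P,Q$. Consider the neighboring datasets $(1,3,\dots,3)$ and $(2,3,\dots,3)$ of size $t$. After subsampling, these two members have output pairs $\pi_{1/t}$ and $(\pi_{1/t})^\dagger$, respectively.

The datasets do not depend on $\pi$. Hence $\mathcal B$ contains every product of $k$ pairs of these two forms. Discarding outputs gives the products of two. □

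## 3 THE CLASSIFICATION

Throughout this section, $\mathcal B$ is a $t$-stable set with critical order $\omega$, and $s=1/t$. Theorem 2 rests on two inclusions.

**Proposition 14.** *If $\omega>1$, then every $\pi\in\mathcal B$ satisfies $\Delta_\omega(\pi)\le2\theta\log t$.*

**Proposition 15.** *If $\omega<\omega'<\infty$, then for some $h>0$ the set $\mathcal B$ contains every pair with $\Delta_{\omega'}\le h$.*

The first holds because a divergence that is bounded on $\mathcal B$ at all obeys an explicit bound.

*Proof of Proposition 14.* Fix $1<\alpha<\omega$ and let $H=\sup_{\mathcal B}H_\alpha<\infty$. Since $sP+(1-s)Q\ge sP$, every $\pi\in\mathcal B$ satisfies

$$H\ge H_\alpha(\pi_s\otimes\pi_s)\ge s^{2\alpha}H_\alpha(\pi)^2.$$

Taking the supremum gives $H\ge s^{2\alpha}H^2$, so $H\le t^{2\alpha}$. As $\mathcal B$ is closed under reversal, $\Delta_\alpha\le\frac{2\alpha}{\alpha-1}\log t$ on $\mathcal B$. In particular, all its pairs are regular. Let $\alpha\uparrow\omega$. □

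For Proposition 15, fix $\omega'$ and put $\kappa=1-1/\omega'\in(0,1)$. We first find a single event with a large privacy loss. We then build one pair that has such events at many scales simultaneously.

**Lemma 16 (Seed).** *There are $p,q\in(0,1)$ with $[p,q]\in\mathcal B$ and $s^2p>q^\kappa$.*

*Proof.* Suppose that $P(E)\le t^2Q(E)^\kappa$ for every $(P,Q)\in\mathcal B$ and every event $E$. Then $P\ll Q$. For $z\ge1$, let $E_z=\{y:P(y)>zQ(y)\}$. From $Q(E_z)\le P(E_z)/z$ we obtain $P(E_z)\le t^{2\omega'}z^{1-\omega'}$. For $\omega<\alpha<\omega'$, it follows that

$$H_\alpha(P,Q)\le1+\int_1^\infty(\alpha-1)z^{\alpha-2}P(E_z)\,dz\le1+t^{2\omega'}\frac{\alpha-1}{\omega'-\alpha}.$$

This bound is uniform over $\mathcal B$, which contradicts $\alpha>\omega$.

So some event violates the supposed inequality. Its indicator gives $[p,q]\in\mathcal B$ with $s^2p>q^\kappa$. Replacing the bit by a fair coin with sufficiently small probability puts $p$ and $q$ in $(0,1)$ and preserves the strict inequality. □

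Fix such $p$ and $q$, and let $\eta=s(q^\kappa-q)/2>0$.

**Lemma 17 (Many Scales).** *For every $m\ge1$ there is a pair $\Lambda\in\mathcal B$ whose testing region is invariant under $(u,v)\mapsto(v,u)$, and for which*

$$g_\Lambda(u)\ge\eta u^\kappa\qquad\text{whenever }q^m\le u\le1/2 .$$

*Proof.* Let $\lambda^{(0)}$ be the pair on a one-point space, and define

$$\lambda^{(m+1)}=[p,q]_s\otimes(\lambda^{(m)})_s .$$

All these pairs belong to $\mathcal B$. We claim that $\lambda^{(m)}=(P_m,Q_m)$ has events $E_0,\dots,E_m$ with

$$Q_m(E_j)=q^j,\qquad P_m(E_j)\ge(s^2p)^j\ge q^{\kappa j}.$$

For $j=0$, take the whole space. Given the event $E_j$ for $\lambda^{(m)}$, use $\{1\}\times E_j$ as event number $j+1$ for $\lambda^{(m+1)}$. Its probability is $q\cdot q^j$ under $Q_{m+1}$ and at least $sp\cdot sP_m(E_j)$ under $P_{m+1}$. This proves the claim by induction.

Now let $\Lambda=(\lambda^{(m)})_s\otimes((\lambda^{(m)})_s)^\dagger\in\mathcal B$. Reversing $\Lambda$ merely exchanges its two factors, so its testing region has the stated symmetry. Testing for $E_j$ in the first factor gives, for $1\le j\le m$,

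$$g_\Lambda(q^j)\ge s(q^{\kappa j}-q^j)\ge sq^{\kappa(j-1)}(q^\kappa-q)=2\eta q^{\kappa(j-1)} .$$

Given $u\in[q^m,1/2]$, choose $j\in\{1,\dots,m\}$ with $q^j\le u\le q^{j-1}$. Concavity on $[q^j,1]$ yields

$$g_\Lambda(u)\ge(1-u)\,g_\Lambda(q^j)\ge\eta q^{\kappa(j-1)}\ge\eta u^\kappa .\qquad\square$$

*Proof of Proposition 15.* The function $\psi(z)=z^{\omega'}-1-\omega'(z-1)$ is positive on $[0,\infty)\setminus\{1\}$ and is asymptotic to $z^{\omega'}$. Hence there is a constant $K$ such that

$$(z-1)_+^{\omega'}\le\tfrac12\eta^{\omega'}+K\psi(z)\qquad\text{for all }z\ge0 .$$

Choose $h>0$ with $K(e^{(\omega'-1)h}-1)\le\frac12\eta^{\omega'}$.

Suppose that $\Delta_{\omega'}(P,Q)\le h$, and let $W=P/Q$. Since $\mathbb E_Q\psi(W)=H_{\omega'}(P,Q)-1$, we have $\mathbb E_Q(W-1)_+^{\omega'}\le\eta^{\omega'}$. Hölder's inequality gives, for every event $E$,

$$P(E)-Q(E)\le\mathbb E_Q[(W-1)_+\mathbf 1_E]\le\eta\,Q(E)^\kappa. \tag{2}$$

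The same holds with $P$ and $Q$ exchanged.

Choose $m$ so that $q^m$ is smaller than every positive value of $P$ and $Q$, and take $\Lambda$ from Lemma 17. Fix an event $E$ and put $(u,v)=(Q(E),P(E))$. We show that $(u,v)\in\mathcal T(\Lambda)$.

By the two symmetries of this region, we may complement $E$ to ensure $u+v\le1$, and then exchange $P$ and $Q$ to ensure $u\le v$. Thus $u\le1/2$. If $u=0$, then $v=0$ by (2). Otherwise $u\ge q^m$, and (2) gives $0\le v-u\le g_\Lambda(u)$. In both cases the point is in $\mathcal T(\Lambda)$.

By Theorem 8, $(P,Q)\preceq\Lambda$. Therefore $(P,Q)\in\mathcal B$. □

*Proof of Theorem 2.* By Lemma 13, the guarantee $\mathcal B$ is $t$-stable and contains a nontrivial pair. If its critical order is infinite, Proposition 14 and Lemma 11 give the first case. Otherwise Propositions 14 and 15, together with (1), give the second or the third.

For exclusivity and uniqueness, observe that a set on which $\Delta_\alpha$ is bounded has critical order at least $\alpha$. By Lemma 10, a set containing all $(\rho,\omega')$-tCDP pairs has critical order at most $\omega'$. Hence each of the three statements forces its value of $\omega$ to be the critical order of $\mathcal B$. □

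We will use the following consequence several times.

**Corollary 18.** *If $\omega<\omega'<\infty$, then $[q^{1-1/\omega'},q]\in\mathcal B$ for all sufficiently small $q>0$.*

*Proof.* These pairs are spikes of order $\omega'$. For any $\alpha\in(\omega,\omega')$, their divergence $\Delta_\alpha$ tends to $0$ by Lemma 10. Apply Proposition 15 at the order $\alpha$. □

### 3.1 Optimality of the Classification

All critical orders occur. By the usual subsampling and composition bounds, $\varepsilon$-DP supports two runs at rate $1/t$ whenever $0<\varepsilon\le2\log(t-1)$. So the constant $2\log t$ is nearly optimal. For fixed $\varepsilon,\delta>0$, the class of $(\varepsilon,\delta)$-DP algorithms also supports two runs at a small rate. It tolerates $[\delta,0]$, so its critical order is $1$.

The next example has any prescribed intermediate order. It shows that the gap between $\omega$ and $\omega'$ is necessary.

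**Proposition 19.** *For every $\omega\in(1,\infty)$ there is a pairwise privacy definition of critical order $\omega$ that supports two runs at rate $1/3$ and, for every $\rho>0$, fails to tolerate some $(\rho,\omega)$-tCDP pair.*

*Proof.* Let $\Phi(z)=z^\omega(1+\max\{\log z,0\})$. This function is convex, with $\Phi(1)=1$ and $\Phi(zz')\le\Phi(z)\Phi(z')$. Put $F(P,Q)=\mathbb E_Q\Phi(P/Q)$, with $F=\infty$ unless $P\ll Q$. Then $F$ is jointly convex, nonincreasing under postprocessing, and submultiplicative on products.

Let $\mathcal A$ consist of the algorithms with $F\le e$ on all neighboring inputs. A subsample of rate $1/3$ misses the changed record with probability $2/3$, so convexity gives $F\le(2+e)/3$ for one run. Two runs have $F\le((2+e)/3)^2<e$.

Since $F\ge H_\omega$, the critical order is at least $\omega$. For $\omega'>\omega$, the pairs $[q^{1-1/\omega'},q]$ have $F\to1$ in both directions as $q\to0$, so they are eventually tolerated. By Lemma 10 the critical order is at most $\omega'$, and hence it equals $\omega$.

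Finally, the spikes $[p,q]$ of order $\omega$ with $h=\rho/2$ are $(\rho,\omega)$-tCDP for small $q$. They have $F\ge a^\omega\log(p/q)\to\infty$. □

## 4 STRONG AMPLIFICATION

For $\pi=(P,Q)$, let $\mathrm{Sh}_t\pi$ be the following pair of distributions on $t$ messages. In the first, one uniformly chosen message is drawn from $P$ and the rest are drawn independently from $Q$. The second is $Q^{\otimes t}$. Keeping only the first message shows that $\pi_{1/t}\preceq\mathrm{Sh}_t\pi$. For regular $\pi$, the likelihood ratio of $\mathrm{Sh}_t\pi$ is

$$\frac1t\sum_{i=1}^t\frac{P(y_i)}{Q(y_i)}. \tag{3}$$

**Proposition 20.** *Let $\mathcal B$ be a $t$-stable set of critical order $\omega$. Suppose that it contains a nontrivial pair and that its total variation distances are bounded away from $1$.*

1. *Let $\gamma>1$ and $c>0$. If $(\pi_{1/T})^{\otimes\lceil cT^\gamma\rceil}\in\mathcal B$ for all $\pi\in\mathcal B$ and all $T$ above some fixed threshold, then $\gamma\le\omega<\infty$.*
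2. *If $(\mathrm{Sh}_t\pi)^{\otimes2}\in\mathcal B$ for all $\pi\in\mathcal B$, then $1<\omega<\infty$.*

*Proof.* By Lemma 11, $\mathcal B$ contains a pair $[p_0,q_0]$ with $0<q_0<p_0<1$.

*Part 1.* Let $k=\lceil cT^\gamma\rceil$. Then

$$\mathrm D_\infty\big(([p_0,q_0]_{1/T})^{\otimes k}\big)=k\log\left(1+\frac{p_0/q_0-1}{T}\right)\to\infty .$$

So $\omega<\infty$, by Proposition 14.

Suppose that $\omega<\omega'<\gamma$. Put $q=1/(k\log k)$ and $p=q^{1-1/\omega'}$. For large $T$, Corollary 18 gives $[p,q]\in\mathcal B$. In the pair $([p,q]_{1/T})^{\otimes k}$, consider the event that some bit equals $1$. Its probability under the second distribution is at most $kq\to0$. Under the first it is at least $1-e^{-kp/T}$, and

$$\frac{kp}{T}\ge\frac{k^{1/\omega'}}{T\log k}\to\infty .$$

The total variation distance therefore tends to $1$, a contradiction.

*Part 2.* By (3), the operation $\pi\mapsto(\mathrm{Sh}_t\pi)^{\otimes2}$ doubles $\mathrm D_\infty$. Iterating it from $[p_0,q_0]$ and using Proposition 14 shows that $\omega<\infty$.

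Apply this operation to $[p,q]\in\mathcal B$ and report the OR of the $2t$ bits. The result is a pair $[p',q']\in\mathcal B$ with

$$1-p'\le(1-p)^2,\qquad q'\le2tq .$$

Suppose that $\omega=1$. Choose $\omega'>1$ with $(4t)^{1-1/\omega'}<2$. For large $j$, Corollary 18 allows us to start from $q=(4t)^{-j}$ and $p=q^{1-1/\omega'}$. After $j$ iterations we have $q'\le2^{-j}$ and $1-p'\le e^{-2^jp}$. Both tend to $0$, again a contradiction. □

We next verify that tCDP has both kinds of amplification with its truncation point held fixed. The first argument follows the decomposition in [6, Section 3].

**Proposition 21.** *Fix $\omega\in(1,\infty)$ and $r>0$. The measure $\Delta_\omega$ satisfies $\mathrm{Sub}_r(t)=O(t^{-\min\{\omega,2\}})$ and $\mathrm{Shuf}_r(t)\to0$.*

*Proof.* Let $H=e^{(\omega-1)r}$, $\gamma=\min\{\omega,2\}$, and $s=1/t$.

*Subsampling.* Fix neighbors that differ at index $i$. Let $P$ and $Q$ be the output distributions conditioned on sampling $i$, and let $R$ be the common distribution conditioned on missing it. We can couple the three subsamples by drawing one that avoids $i$ and then overwriting a uniformly chosen position with either version of record $i$. The three are pairwise neighbors. By convexity, $H_\omega\le H$ between any two of $P,Q,R$.

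The output distributions are $V=sP+(1-s)R$ and $U=sQ+(1-s)R$. Write $V/U=1+sZ$, where $Z=(P-Q)/U$. Then $\mathbb E_UZ=0$, and convexity gives

$$\mathbb E_U|Z|^\omega\le H_\omega(P,U)+H_\omega(Q,U)\le2H .$$

There is a constant $K$, depending only on $\omega$, such that

$$(1+z)^\omega\le1+\omega z+K(|z|^\gamma+|z|^\omega)\qquad\text{for }z\ge-1 .$$

Indeed, the remainder is continuous, is $O(z^2)$ at zero, and is $O(z^\omega)$ at infinity. Using $|Z|^\gamma\le1+|Z|^\omega$, we get $H_\omega(V,U)\le1+K(1+4H)s^\gamma$. The reverse direction is the same.

*Shuffling.* At least half of the $t-1$ unchanged bits have the same value, which by symmetry we take to be $0$. The messages of the other unchanged bits can be inserted by postprocessing. It therefore suffices to show that $\Delta_\omega(\mathrm{Sh}_n\pi)\to0$ as $n\to\infty$, uniformly over $\Delta_\omega(\pi)\le r$.

Let $\bar W$ be the average of $n$ independent copies of $W=P/Q$ under $Q$. By (3), we must show that $\mathbb E\bar W^\omega$ and $\mathbb E\bar W^{1-\omega}$ tend to $1$. We know that $\mathbb EW=1$ and that $\mathbb EW^\omega$ and $\mathbb EW^{1-\omega}$ are at most $H$.

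The Marcinkiewicz–Zygmund inequality gives

$$\mathbb E|\bar W-1|^\omega\le K_\omega\, n^{\max\{1,\omega/2\}-\omega}\,\mathbb E|W-1|^\omega ,$$

which tends to $0$ uniformly. This handles $\mathbb E\bar W^\omega$. For $n\ge2$, the AM–GM and Jensen inequalities give

$$\mathbb E\bar W^{2(1-\omega)}\le\big(\mathbb EW^{2(1-\omega)/n}\big)^n\le H^2 .$$

By Cauchy–Schwarz, for every $\xi\in(0,1)$,

$$1\le\mathbb E\bar W^{1-\omega}\le(1-\xi)^{1-\omega}+H\,\mathbb P[\bar W<1-\xi]^{1/2}.$$

Let $n\to\infty$ and then $\xi\to0$. □

*Proof of Theorem 3.* The first assertion follows from Lemma 13 and Proposition 20. For the converse, (1) and Proposition 21 show that $k$ runs at rate $1/T$ have $\rho_\omega=O(kT^{-\min\{\omega,2\}})$. Soundness follows from $P(E)^\omega Q(E)^{1-\omega}\le H_\omega(P,Q)$, which keeps $(P(E),Q(E))$ away from $(1,0)$. □

## 5 PRIVACY MEASURES

Fix a privacy measure $\mathcal L$ and a budget $r>0$. Let $\mathcal B=\{\pi:\mathcal L(\pi)\le r\}$, and let $\omega$ be its critical order. For a regular pair, subadditivity implies that the *amortized cost*

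$$\bar{\mathcal L}(\pi)=\lim_{k\to\infty}\mathcal L(\pi^{\otimes k})/k$$

exists. It is subadditive, and it satisfies $\bar{\mathcal L}(\pi^{\otimes m})=m\bar{\mathcal L}(\pi)$ and $\bar{\mathcal L}\le\mathcal L$. Tight composition gives $\bar{\mathcal L}\ge\tau\mathcal L$. Throughout this section, $\nu$ is a fixed nontrivial regular pair.

### 5.1 Truncating at the Critical Order

At any order above $\omega$, an arbitrarily large divergence is available for the fixed cost $r$. As a result, the amortized cost ignores those orders entirely.

**Lemma 22 (Truncation).** *Let $\pi$ and $\sigma$ be regular. If $\mathrm D_\alpha(\pi)\le\mathrm D_\alpha(\sigma)$ and $\mathrm D_\alpha(\pi^\dagger)\le\mathrm D_\alpha(\sigma^\dagger)$ for all $\alpha\in[1/2,\omega]$, then $\bar{\mathcal L}(\pi)\le\bar{\mathcal L}(\sigma)$.*

*Proof.* Fix $m\geq1$. The divergences of $\sigma^{\otimes m}\otimes\nu$ strictly exceed those of $\pi^{\otimes m}$ on $[1/2,\omega]$, in both directions. If $\omega=\infty$, put $\Sigma=\sigma^{\otimes m}\otimes\nu$.

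If $\omega<\infty$, continuity extends the strict inequalities to $[1/2,\omega']$ for some $\omega'>\omega$. By the definition of $\omega$, there is a $\zeta\in\mathcal B$ with $\mathrm D_{\omega'}(\zeta)>m\Delta_\infty(\pi)$. We may assume that $\zeta$ is regular, since replacing its output by a uniform one with sufficiently small probability preserves this inequality. Put

$$\Sigma=\sigma^{\otimes m}\otimes\nu\otimes\zeta\otimes\zeta^\dagger .$$

In either case, the divergences of $\Sigma$ strictly exceed those of $\pi^{\otimes m}$ on all of $[1/2,\infty]$, in both directions. Theorem 9 gives $\pi^{\otimes mk}\preceq\Sigma^{\otimes k}$ for large $k$. Hence

$$m\bar{\mathcal L}(\pi)\le\bar{\mathcal L}(\Sigma)\le m\bar{\mathcal L}(\sigma)+\mathcal L(\nu)+2r .$$

Divide by $m$ and let $m\to\infty$. □

Stability now shows that the measure charges for the divergence at the critical order itself.

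**Proposition 23.** *Suppose that $\mathcal L$ has tight composition and that $\mathcal B$ is $t$-stable. Then $\mathcal L\le C\Delta_\omega$ for some constant $C>0$. If $\omega>1$, then also*

$$\mathcal L\ge\frac{\tau r}{2\theta\log t}\,\Delta_\omega .$$

*Proof.* For the upper bound we may assume that $\pi$ is regular. If $j\,\mathrm D_{1/2}(\nu)\ge m\Delta_\omega(\pi)$, then Lemma 22 applies to $\pi^{\otimes m}$ and $\nu^{\otimes j}$. It gives $m\tau\mathcal L(\pi)\le j\mathcal L(\nu)$. Taking the infimum of $j/m$ yields

$$\mathcal L(\pi)\le\frac{\mathcal L(\nu)}{\tau\,\mathrm D_{1/2}(\nu)}\,\Delta_\omega(\pi).$$

For the lower bound, let $b=2\theta\log t$, and first let $\pi$ be regular and nontrivial. Fix $\beta\in(1,\omega)$, a number $h>b$, and positive integers $j,m$ with $jh<m\mathrm D_\beta(\pi)$. Lemma 10 provides a regular spike $\zeta$ with

$$\mathrm D_\omega(\zeta)>b,\qquad j\mathrm D_\omega(\zeta)<m\mathrm D_\beta(\pi),\qquad j\max\{\mathrm D_\beta(\zeta),\mathrm D_\infty(\zeta^\dagger)\}<m\mathrm D_{1/2}(\pi).$$

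By Proposition 14, the first inequality implies $\zeta\notin\mathcal B$. Hence $\bar{\mathcal L}(\zeta)\ge\tau r$.

The second inequality bounds the divergences of $\zeta^{\otimes j}$ by those of $\pi^{\otimes m}$ on $[\beta,\omega]$. The third does so on $[1/2,\beta]$, and at all orders in the reverse direction. Lemma 22 therefore gives

$$m\mathcal L(\pi)\ge m\bar{\mathcal L}(\pi)\ge j\tau r .$$

Let $j/m\uparrow\mathrm D_\beta(\pi)/h$, then $h\downarrow b$, and then $\beta\uparrow\omega$. We obtain $\mathcal L(\pi)\ge\tau r\,\mathrm D_\omega(\pi)/b$. By symmetry the same holds with $\Delta_\omega$.

The bound is vacuous for trivial pairs. If $\pi$ is not regular, mixing its output with the uniform distribution gives regular postprocessings with arbitrarily large $\Delta_\omega$. So $\mathcal L(\pi)=\infty$, as required. □

### 5.2 Proof of the Characterization

Every pair is the output pair of an algorithm with a one-bit input. Therefore each $\pi\in\mathcal B$ satisfies

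$$\mathcal L(\pi_{1/t})\le\mathrm{Sub}_r(t),\qquad \mathcal L(\pi_{1/t})\le\mathcal L(\mathrm{Sh}_t\pi)\le\mathrm{Shuf}_r(t). \tag{4}$$

By symmetry and subadditivity, $\mathcal B$ is $t$-stable as soon as either $\mathrm{Sub}_r(t)$ or $\mathrm{Shuf}_r(t)$ is at most $r/2$.

*Proof of Theorem 6.* Assume statement 1 or 2, and use its value of $r$. Then $\mathcal B$ is $t$-stable for large $t$. The upper bound in Proposition 23 shows that $\mathcal B$ contains $\mathrm{RR}_\varepsilon$ for small $\varepsilon>0$.

We next check that its total variation distances are bounded away from $1$. Tight composition gives a regular pair $(P,Q)$ with $\mathcal L(P,Q)>r$. Consider the linear equations

$$pK_1+(1-p)K_0=P,\qquad qK_1+(1-q)K_0=Q .$$

As $(p,q)\to(1,0)$, the solutions $K_1$ and $K_0$ converge to $P$ and $Q$. They have total mass one and vanish outside the common support. So they are probability distributions whenever $(p,q)$ is close enough to $(1,0)$. In that case $(P,Q)\preceq[p,q]$, and hence $[p,q]\notin\mathcal B$. Since $\mathcal B$ is closed under taking indicators of events, this gives the required bound.

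Under statement 1, subadditivity and (4) give the hypothesis of the first part of Proposition 20, so $\gamma\le\omega<\infty$. Under statement 2 they give the hypothesis of the second part, so $1<\omega<\infty$. In both cases, Proposition 23 and (1) give statement 3.

Conversely, statement 3 makes $\mathcal L$ comparable to $\Delta_\omega$. Tight composition follows from $\Delta_\omega(\pi^{\otimes k})=k\Delta_\omega(\pi)$. Proposition 21 gives both kinds of amplification at every budget, with exponent $\min\{\omega,2\}$ for subsampling.

Finally, under statement 3, Lemma 10 shows that $\{\mathcal L\le r\}$ has critical order $\omega$ for every $r>0$. So the bound $\gamma\le\omega$ proved above applies to this $\omega$, which gives the last assertion. □

*Proof of Theorem 7.* Direct calculation gives $H_\alpha(\mathrm{RR}_\varepsilon)=\cosh((\alpha-\frac12)\varepsilon)/\cosh(\varepsilon/2)$ in both directions. Thus

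$$\Delta_\alpha(\mathrm{RR}_\varepsilon)=\frac1{\alpha-1}\int_{\varepsilon/2}^{(\alpha-1/2)\varepsilon}\tanh z\,dz .$$

For $\alpha\ge1/2$ this is at most $\alpha\varepsilon^2/2$. As $\varepsilon\to0$, it equals $(1-o(1))\alpha\varepsilon^2/2$, uniformly on bounded ranges of such $\alpha$.

By (4), $\mathcal B$ is $t$-stable, so Proposition 23 gives the lower bound on $\mathcal L$. If $\omega>1$, apply this bound to $\mathrm{RR}_\varepsilon$ and let $\varepsilon\to0$. We find that $\alpha\le2\theta\log(t)/r$ for every finite $\alpha\in(1,\omega]$. Hence $\omega$ is finite, and $\omega-1=\omega/\theta\le2\log(t)/r$.

For the upper bound, suppose that $\hat\rho_\omega(\pi)<\rho<\infty$. Then $\pi$ is regular. Let $j=\lceil2\rho/\varepsilon^2\rceil$. For small $\varepsilon$, the divergences of $\mathrm{RR}_\varepsilon^{\otimes j}$ exceed those of $\pi$ on $[1/2,\omega]$. Since $\bar{\mathcal L}=\mathcal L$, Lemma 22 gives $\mathcal L(\pi)\le j\varepsilon^2/2$. Let $\varepsilon\to0$ and then $\rho\downarrow\hat\rho_\omega(\pi)$.

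The facts in Section 2 show that $\hat\rho_\omega$ is a privacy measure with $\tau=1$. Its bound on randomized response was computed above, and its amplification follows from Proposition 21. □

## 6 GAP-MAX AND GROUP PRIVACY

The Obvious Answer Mechanism of [6, Section 5.2] adapts to any pairwise definition, with a chain of Bernoulli pairs in place of additive noise.

**Lemma 24.** *Let $\mathcal A$ be pairwise and $k\geq2$. Suppose that $u_0=1/k$, that $u_m\ge2/3$, and that $[u_{j+1},u_j]$ is tolerated for all $0\le j<m$. Then $G(k)\le2m+1$.*

*Proof.* Let $\ell(x)$ be the difference between the largest and second largest values at $x$, and break ties by index. Put

$$j(x)=\min\{m,\max\{0,\lceil\ell(x)/2\rceil-1\}\}.$$

Output the maximizer with probability $u_{j(x)}$, and otherwise output a uniformly random other index. If $\ell(x)\ge2m+1$, this succeeds with probability at least $2/3$.

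If neighbors $x,x'$ have the same maximizer, then $|j(x)-j(x')|\le1$. Their output pair is then a postprocessing of a tolerated pair. If their maximizers differ, sensitivity gives $\ell(x)+\ell(x')\le2$. Then $j(x)=j(x')=0$, and both outputs are uniform. Since $\mathcal A$ is pairwise, the algorithm is a member. □

*Proof of Corollary 4.* *Upper bounds.* By Lemma 11, a step of the chain may increase the log-odds of $u_j$ by a fixed $\varepsilon>0$. These steps alone give $G(k)=O(\log k)$.

Now let $\omega<\infty$ and $1<\theta'<\theta$. By Corollary 18, there is a $q_0\in(0,1)$ such that the step $u\mapsto u^{1/\theta'}$ is allowed whenever $u\le q_0$. Starting from $1/k$, we exceed $q_0$ within $\log\log k/\log\theta'+O(1)$ steps. Another $O(1)$ log-odds steps reach $2/3$. Apply Lemma 24 and let $\theta'\uparrow\theta$. This also settles the case $\omega=1$, where the claimed limit is $0$.

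*Lower bounds.* Let $\omega>1$. By Proposition 14, every tolerated pair and every event satisfy

$$\log\frac1{Q(E)}\le\theta\log\frac1{P(E)}+2\theta\log t. \tag{5}$$

Consider datasets of $k$ blocks, each containing $n=\lceil G(k)/2\rceil$ bits. Let function $i$ be the number of ones in block $i$ minus the number of ones elsewhere. These functions have sensitivity one. Take a member that solves this instance.

On the all-zero dataset, some index $i$ is output with probability at most $1/k$. Filling block $i$ with ones changes $n$ records and gives $i$ a lead of $2n\ge G(k)$. It is then output with probability at least $2/3$. Applying (5) along these $n$ changes gives $\log k=O(n)$ if $\theta=1$, and $\log k=O(\theta^n)$ if $\theta>1$. These are the required lower bounds.

*Groups.* With $q_0$ and $\theta'$ as above, put $v_j=q_0^{(\theta')^j}$. Consider the algorithm on $\{0,1\}^g$ that outputs a Bernoulli variable of mean $v_j$ when its input has $j$ ones. Each pair $[v_j,v_{j+1}]$ is tolerated, so the algorithm is a member. Its divergence between the all-zero and all-one inputs is

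$$\mathrm D_1([v_0,v_g])\ge q_0(\theta')^g\log(1/q_0)-\log2 .\qquad\square$$

### 6.1 A Single Layer of Subsampling

The classification nests subsampling and composition to arbitrary depth. Much of its consequence for Gap-Max persists if a definition merely accepts one layer of subsampled Gaussian noise at the rate used in gradient descent.

**Proposition 25.** *Fix $\sigma,c>0$. Let $\mathcal A$ be a pairwise privacy definition that contains the following algorithm on $\{0,1\}^T$, for all large $T$ and all $z\in\mathbb R$. Independently $\lceil cT^2\rceil$ times, it samples one record, adds $\mathcal N(0,\sigma^2)$ noise, and reports whether the result exceeds $z$. Then $G(k)=O((\log\log k)^2)$.*

*Proof.* Let $u=e^{-a}$ with $a$ large. Put $T=\lceil a\rceil$ and $z=3\sigma^2\log T$. Let $p$ and $q$ be the probabilities that $\mathcal N(1,\sigma^2)$ and $\mathcal N(0,\sigma^2)$ exceed $z$. For large $a$,

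$$p/q\ge e^{(2z-1)/(2\sigma^2)}\ge T^2,\qquad 1\le\log(1/q)\le9\sigma^2\log^2T .$$

Let $j=\lfloor a/\log(1/q)\rfloor$, so that $j\le cT^2$ and $q^j\ge u$.

Postprocess the algorithm as follows. Output $1$ if its first $j$ reports are all positive and an independent coin of bias $u/q^j$ comes up heads. On the all-zero input this has probability $u$. On a neighboring input with a single one it has probability

$$u'\ge(p/T)^j\,u/q^j\ge uT^j .$$

Thus $[u',u]$ is tolerated, and $\log(1/u')\le a\,(1-\Omega(1/\log a))$.

Starting from $a=\log k$, we reach a constant value of $a$ in $O((\log\log k)^2)$ such steps. Lemma 11 completes the chain in $O(1)$ further steps, and Lemma 24 gives the result. □
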